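# Learning Stochastic Hierarchies of Machines from Their Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the behavior of a stochastic hierarchy of machines can be learned without observing its calls, returns or internal states. The machines may share subroutines, return values and call one another recursively. The learner has a simulator for a finite environment and can sample the hierarchy's next action conditional on any history. For a hierarchy with at most $n$ states, an environment with states $\mathcal S$ and actions $\mathcal A$, and a horizon of $\ell$ steps, it runs in time $(n|\mathcal S||\mathcal A|/\epsilon)^{O(1)}\,\ell^{O(\log \ell)}$. It returns a controller, not necessarily a hierarchy of machines, whose trajectory distribution is within expected total variation distance $\epsilon$ of the original. No rank, separation or identifiability condition is needed. The result holds more generally for probabilistic pushdown processes, and hence for probabilistic context-free grammars. Earlier guarantees for hidden Markov models apply to such processes only after flattening, which can be exponentially costly.

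## 1 Introduction

Hierarchical control is attractive because a small program can describe a very large policy. Parr and Russell [20] made this precise with *hierarchical abstract machines* (HAMs), which are stochastic finite-state controllers that call one another. They showed how an agent can exploit a HAM that it is given, and suggested that HAMs might also be obtained by inductive learning. This raises a basic question. If a behavior is produced by a small hierarchy, does that make it easy to learn, even when the hierarchy is hidden?

The usual way to analyze a HAM is to unfold it into a flat machine, with one copy of a subroutine for each sequence of callers. Flat stochastic machines can be learned in polynomial time by sampling their continuations from chosen histories [18]. Unfolding, however, gives up the benefit of reuse. Over a horizon of $\ell$ steps, a hierarchy with $O(\ell)$ states may be far from every flat machine with $2^{o(\ell)}$ states.

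This paper gives a learner whose cost is polynomial in the size of the hierarchy itself and quasi-polynomial in the horizon. It uses the same conditional samples as the flat learner. Some access beyond passive observation appears necessary, since passively learning to evaluate the probabilities of even a flat machine is as hard as learning noisy parities [15].

After defining the problem, we prove the following results: **1)** The trajectory distribution of a hierarchy is covered by polynomially many components, each of which makes three pieces of the trajectory independent. **2)** The probability of a trajectory can be reconstructed from the probabilities of trajectories in which at least one piece has been overwritten by a stored example. Errors in those probabilities pass to the result *linearly*, with a factor independent of the desired accuracy. **3)** Repeating this reconstruction to logarithmic depth learns any probabilistic pushdown process from conditional samples, in time quasi-polynomial in the length and polynomial in the other parameters. **4)** Consequently any stochastic HAM in a finite environment can be imitated within the same bound, given conditional samples and a simulator. We end with related work and open questions.

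## 2 Stochastic hierarchies of machines

The environment is a Markov decision process with finite sets $\mathcal S$ of states and $\mathcal A$ of actions, and a fixed start state $s_0$. A *simulator* returns a sample of the next state for any state and action.

As in [20], a HAM is a collection of machines with **action**, **call**, **choice** and **stop** states. Start and transition functions may be stochastic and may depend on the environment state. We allow any call graph, including a cyclic one, and we let a caller see which stop state its subroutine reached. An *expert* is a HAM together with a distribution over choices for each pair of a choice state and an environment state. Its size $n$ is the number of machine states, with each machine counted once. We assume that it takes at least $\ell$ actions with probability 1.

A *conditional query* supplies a history $s_0a_0\cdots s_t$ and receives an independent sample of $a_t$, distributed as it would be given that history. On a history of probability zero, the answer may come from any fixed distribution. Nothing else about the expert is observed.

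As an example, take one environment state and two actions. Machine $H_k$ picks an action uniformly, executes it, calls $H_{k-1}$, executes the same action again and stops. Machine $H_0$ stops at once. This hierarchy has $O(k)$ states and produces a uniform string $u$ of length $k$ followed by its reversal. A flat machine with $r$ states makes the two halves a mixture of $r$ product distributions, with weights $\pi_i$ and factors $x_i,y_i$. Its overlap with the expert is at most

$$\sum_u \Big(2^{-k}\sum_i \pi_i x_i(u)y_i(u^{\rm rev})\Big)^{1/2}\le 2^{-k/2}\sum_i\sqrt{\pi_i}\le\sqrt{r/2^k}.$$

Thus total variation distance $1/2$ already requires $r\ge 2^{k-2}$.

It is convenient to treat expert and environment together. A *stack process* has $N$ states and a finite stack alphabet, and begins in a fixed state with an empty stack. In an ordinary state it randomly draws a next state and one of three effects: none, emitting a symbol of an alphabet $\Sigma$, or pushing a stack symbol. In a *pop state* it removes the top stack symbol and draws a next state, with probabilities depending on the state and that symbol. It halts if there is nothing to remove. We assume that it emits at least $m\ge2$ symbols with probability 1.

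We write $P_t$ for the law of the first $t$ symbols and $p(\cdot\mid v)$ for the law of the symbol following a prefix $v$. A conditional query samples $p(\cdot\mid v)$. Throughout, $[t]=\{1,\dots,t\}$ and $\|\cdot\|$ is the $L_1$ norm.

A *sequential model* of length $t$ assigns a distribution $\hat p(\cdot\mid v)$ to every string $v$ shorter than $t$, and so defines a distribution $\hat P$ on $\Sigma^t$. Replacing the conditionals one at a time gives

$$\|\hat P-P_t\|\le e(\hat p):=\sum_{i=1}^t \mathbb E_{v\sim P_{i-1}}\|\hat p(\cdot\mid v)-p(\cdot\mid v)\|. \tag{1}$$

Nonnegative functions $G_i$ on $\Sigma^i$, for $i\le t$, can be *assembled* into a sequential model. We normalize the vector $(G_i(v\sigma))_{\sigma\in\Sigma}$, using a fixed distribution if it is zero. We then round to a distribution with a fixed power-of-two denominator, moving by at most a tolerance $\eta$. For nonnegative vectors, $\|y\|\cdot\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|$, so

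$$e(\hat p)\le\sum_{i=1}^t\big(2\|G_i-P_i\|+\eta\big). \tag{2}$$

We always take $1/\eta$ to be a positive integer.

## 3 The structure of hierarchical behavior

Fix $t\le m$ and write $P=P_t$. We begin with a version of the standard correspondence between pushdown processes and grammars [1, 7]. A *tree* will mean an ordered tree with leaves $1,\dots,t$, two children at every internal node, and a label at every node. The *span* of a node is its interval of leaves.

**Lemma 1** There are at most $\Gamma=(Nm+1)^2+|\Sigma|$ labels, a root label, and nonnegative numbers $r(a,b,c)$ and $F_a(\sigma)$ such that $P(w)$ is the total weight of the trees with that root label. The weight of a tree is the product of $r(a,b,c)$ over internal nodes labeled $a$ with children labeled $b,c$, and of $F_a(w_i)$ over leaves $i$ labeled $a$.

**Proof** Add a counter so that, on its $t$th emission, the process enters a special pop state that empties the stack. There are now at most $Nm+1$ states. A *segment* from $p$ to $q$ is a finite run that starts in $p$ with an empty stack and halts in the pop state $q$. Let $F_{pq}(v)\le1$ be the total probability of the segments that emit $v$. Then $P$ is one of these functions. For $\sigma\in\Sigma$, let $F_\sigma$ be the indicator of the one-symbol string $\sigma$.

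Decompose a segment recursively by its first move. A silent move leaves one segment. An emission leaves a symbol and a segment. A push leaves two segments, one before the matching pop and one after it. If at least two symbols are emitted, the lowest node of this decomposition that contains all of them has two children, and both emit something. Summing over everything outside these two children gives, for $|v|\ge2$,

$$F_a(v)=\sum_{b,c}r(a,b,c)\sum_{v=v'v''}F_b(v')F_c(v''),$$

where $v',v''$ are nonempty and the coefficients do not depend on $v$. Since $F_a\le1$, a coefficient can be infinite only if $F_b$ or $F_c$ vanishes on all nonempty strings. We replace such coefficients by zero. Expanding the recurrence proves the lemma. $\square$

We use one consequence repeatedly. Suppose some labeled spans are marked, along with the root. The *fragment* of a marked span is the set of its positions that lie in no smaller marked span. The total weight of the trees containing all the marked labeled spans is a product of nonnegative functions, one for each fragment, because the parts of the tree between marks can be chosen independently.

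A *cut* $\tau$ is a pair of intervals $I_1,I_2\subseteq[t]$ that are disjoint or satisfy $I_1\subset I_2$. Its *pieces* are

$$J_1=I_1,\qquad J_2=I_2\setminus I_1,\qquad J_3=[t]\setminus(I_1\cup I_2),$$

which we require to be nonempty. There are at most $m^4$ cuts. Each divides $[t]$ into at most five intervals, each lying within one piece. A cut is *balanced* for $Y\subseteq[t]$ if every piece contains at least $|Y|/5$ elements of $Y$.

**Lemma 2** Let $|Y|\ge3$. For each cut $\tau$ balanced for $Y$ there are at most $\Gamma^2$ functions $P_{\tau,c}$, each a product of three nonnegative functions of the individual pieces, such that

$$\sum_cP_{\tau,c}\le P\quad\text{for every }\tau,\qquad\qquad P\le\sum_\tau\sum_cP_{\tau,c}.$$

**Proof** For a pair $c$ of labels, let $P_{\tau,c}$ be the weight of the trees containing $I_1$ and $I_2$ with those labels. This is a product as required. The first inequality holds because a span occurs at most once in a tree.

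For the second, we show that every tree contains a balanced cut. Let $\theta=\lceil|Y|/5\rceil$. A lowest node containing at least $\theta$ elements of $Y$ contains at most $\max(1,2\theta-2)$ of them. Take its span as $I_1$, delete those elements from $Y$, and repeat with the same $\theta$ to find $I_2$. The number of elements left is at least $|Y|-2\max(1,2\theta-2)\ge\theta$. $\square$

Lemma 2 does not say that any one cut describes all of $P$. A cut chosen for some executions will slice through the subroutine calls of others. The next lemma shows that even these executions link the pieces only two at a time.

**Lemma 3** For any cut, $P$ is a sum of at most $\kappa=(m^2\Gamma+1)^{21}$ terms $a_1a_2a_3$, where $a_j:\Sigma^t\to[0,1]$ does not depend on piece $j$.

**Proof** There are at most four boundaries between the intervals of the cut. In a given tree, each boundary has a unique node whose two children meet there. Call these nodes and their lowest common ancestors *forks*. There are at most seven forks. Mark the forks and their children, which gives at most 21 labeled spans.

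Any tree containing these labeled spans has the same forks, since each fork is identified by its marked children. The trees therefore fall into at most $\kappa$ classes, each consisting of all trees that contain a given set of labeled spans. The weight of a class is a product over fragments.

The fragment of a fork is empty. Below any other marked node, or below a root that is not a fork, there is at most one maximal fork, because forks are closed under lowest common ancestors. Its fragment thus consists of at most two runs of positions, one on each side of that fork. Neither run crosses a boundary, since this would give a further fork outside the maximal one. Hence every fragment meets at most two pieces.

The fragments are disjoint, so the maximum of the product is the product of the maxima of its factors. This is at most 1, and we may rescale the factors to lie in $[0,1]$. Assign each factor to a piece that its fragment misses. $\square$

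## 4 Reconstructing probabilities from overwritten trajectories

Our aim in this section is to compute $P(w)$ from approximate values of $P$ on strings that retain only part of $w$. The construction will be applied $O(\log m)$ times in succession. It is therefore essential that errors pass through it linearly. Losing a square root at each application would lead to an exponential algorithm.

We first solve an abstract problem. Let $Q$ be a product distribution on a finite set $\Omega_1\times\Omega_2\times\Omega_3$. A function has *cylinder norm* at most $K$ if it is a linear combination of products $a_1a_2a_3$, where $|a_j|\le1$, $a_j$ does not depend on coordinate $j$, and the absolute values of the coefficients sum to at most $K$. For a threshold $B$ and a function $g\ge0$, define

$$\mathcal L_g(h)=\mathbb E_{w\sim Q}\ \mathrm{dist}\big(h(w),\,[\min(g(w),B),\ g(w)]\big).$$

This loss asks $h$ to equal $g$ where $g\le B$, and to lie between $B$ and $g$ elsewhere. It satisfies

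$$|\mathcal L_g(h)-\mathcal L_{g'}(h)|\le\mathbb E_Q|g-g'|. \tag{3}$$

**Lemma 4** Let $K,B$ be positive integers and let $g_1,g_2,g_3\ge0$. There is a randomized construction that draws $\mathrm{poly}(K,B,1/\eta)$ samples from $Q$, called *anchors*, and defines a function $h$ with the following properties.

(a) For any $f\ge0$ and any $f^*$ of cylinder norm at most $K$,
$$\mathbb E\,\mathcal L_f(h)\le\mathcal L_f(f^*)+21\eta+2\sum_{k}\mathbb E_Q|g_k-f|.$$

(b) The value $h(w)$ can be computed in polynomial time. The computation evaluates $g_k$ only at points whose $k$th coordinate comes from an anchor and whose other coordinates come from anchors or from $w$.

**Proof** We replace the three unknown factors by known functions, one at a time. Given a finite dictionary $\Phi$ of functions bounded in absolute value by 1, a *$k$-atom* is a product $\phi\,a_1\cdots a_k$ with $\phi\in\Phi$ and with the $a_j$ as above. The *$k$-norm* is defined from these atoms in the same way as the cylinder norm.

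There are three stages, $k=3,2,1$. Stage $k$ receives a dictionary $\Phi_k$ and a bound $K_k$, beginning with $\Phi_3=\{1\}$ and $K_3=K$. It defines $\Phi_{k-1}$, $K_{k-1}$, and a function $h_{k-1}$ of $(k-1)$-norm at most $K_{k-1}$ over $\Phi_{k-1}$. We will show that, for every $h^*$ of $k$-norm at most $K_k$ over $\Phi_k$,

$$\mathbb E\,\mathcal L_{g_k}(h_{k-1})\le\mathcal L_{g_k}(h^*)+7\eta. \tag{4}$$

Part (a) follows for $h=h_0$ by applying (4) with $h^*=f^*,h_2,h_1$ in turn, and using (3) twice at each stage.

*The stage.* Smooth the loss by replacing the distance $d$ with $d^2/(2\eta)$ for $d\le\eta$, and with $d-\eta/2$ otherwise. Call the result $\Lambda$, so that $\mathcal L_{g_k}-\eta/2\le\Lambda\le\mathcal L_{g_k}$. The pointwise smoothed loss is convex in $h(w)$. Its derivative $\psi(w)$ lies in $[-1,1]$ and is $(1/\eta)$-Lipschitz in $h(w)$. Set

$$C=|\Phi_k|K_k^8/\eta^7,\qquad \nu=\eta^2/C^2,\qquad R=\lceil B/(\nu\eta)\rceil.$$

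Start with $h=0$ and repeat the following $R$ times. Let $\tilde\psi$ be the current $\psi$, rounded toward zero to a multiple of $\eta/C$. Draw $\phi$ uniformly from $\Phi_k$, draw an anchor $z\sim Q$, and put $u=\phi\tilde\psi$. Writing $w^S$ for $w$ with the coordinates in $S$ taken from $z$, define

$$A(w)=\phi(w)\prod_{\emptyset\ne S\subseteq[k]}u(w^S),\qquad h\leftarrow(1-\nu)h-\nu CA.$$

The final function is $h_{k-1}$. For each round, put the function

$$\phi(w)\prod_{S\subseteq[k],\ k\in S}u(w^S) \tag{5}$$

into $\Phi_{k-1}$. Every other factor $u(w^S)$ of $A$ is independent of coordinate $\min S<k$. Thus $A$ is a $(k-1)$-atom over $\Phi_{k-1}$, and we can take $K_{k-1}=C$.

*Its error.* Write $\langle x,y\rangle=\mathbb E_Q\,xy$. We use the cube inequality of [4]:

$$\big|\mathbb E_Q[u\,a_1\cdots a_k]\big|^{2^k}\le\mathbb E_{w,z\sim Q}\prod_{S\subseteq[k]}u(w^S).$$

It follows from $k$ applications of Cauchy–Schwarz, the $j$th of which removes $a_j$ and duplicates coordinate $j$. Its right side equals $\mathbb E_z\langle\tilde\psi,A\rangle$, which is therefore nonnegative for every $\phi$.

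Let $x=|\langle\tilde\psi,h^*\rangle|$. Some $k$-atom has correlation at least $x/K_k$ with $\tilde\psi$ in absolute value, and $x/K_k\le1$. Hence

$$C\,\mathbb E_{\phi,z}\langle\tilde\psi,A\rangle\ge\frac{C}{|\Phi_k|}\Big(\frac{x}{K_k}\Big)^8=\frac{x^8}{\eta^7}\ge x-\eta.$$

Both $|CA|$ and $|h^*|$ are at most $C$, so undoing the rounding costs at most $2\eta$. We obtain $\mathbb E\langle\psi,-CA\rangle\le\langle\psi,h^*\rangle+3\eta$.

An update changes $h$ by at most $2\nu C$ at each point. By smoothness and then convexity, the updated function $h'$ satisfies

$$\mathbb E\,\Lambda(h')\le\Lambda(h)+\nu\big(\langle\psi,h^*-h\rangle+3\eta\big)+\frac{2\nu^2C^2}{\eta}\le(1-\nu)\Lambda(h)+\nu\Lambda(h^*)+5\nu\eta.$$

Since $\Lambda(0)\le B$ and $(1-\nu)^RB\le\eta$, the final expected smoothed loss is at most $\Lambda(h^*)+6\eta$. This proves (4).

*Evaluation.* Call a point a *hybrid* if each coordinate comes from the input $w$ or from an anchor. There are polynomially many hybrids. To evaluate (5) at a hybrid, we need $\Phi_k$ at hybrids, and $\tilde\psi$ at hybrids whose $k$th coordinate is from an anchor. At such a point, $\tilde\psi$ requires $g_k$ and the current $h$. The latter requires only $\Phi_k$, and earlier functions $\tilde\psi$ at hybrids of the same kind. Finally, $h_0$ is an explicit linear combination of $\Phi_0$. Storing intermediate values proves (b). The rounding of $\tilde\psi$ keeps all numbers of polynomial length. $\square$

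Trajectories are not drawn from a product distribution, so we must construct one that is large enough where it matters. Fix a cut $\tau$ balanced for $Y$, and suppose we have three sequential models with distributions $\hat P_1,\hat P_2,\hat P_3$. Indices are read modulo 3. Using the conditionals $\hat p$ of model $j+1$, define

$$\rho_j(v)=\prod_{i\in J_j}\hat p(v_i\mid v_{<i}),\qquad \bar\rho_j(v)=\prod_{i\notin J_j}\hat p(v_i\mid v_{<i}).$$

Then $\rho_j\bar\rho_j=\hat P_{j+1}$. With the symbols outside $J_j$ fixed, $\rho_j$ is a distribution on the symbols inside: it describes running the model while forcing the outside symbols. In the same way, with the inside fixed, $\bar\rho_j$ is a distribution on the outside.

Let $L=\Gamma^2/\eta$ and $B=64L^9$. Draw a *pool* of $L$ independent strings from $P$. For $x\in\Sigma^{J_j}$, set

$$Q_j(x)=\tfrac12|\Sigma|^{-|J_j|}+\frac1{2L}\sum_{z\in\text{pool}}\rho_j(z\text{ with piece }j\text{ replaced by }x).$$

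The product $Q^\tau=Q_1Q_2Q_3$ has full support, and it can be both sampled and evaluated. Let $U_\tau=\{w:P(w)>BQ^\tau(w)\}$. We treat nonnegative functions as measures.

**Lemma 5** $\displaystyle\ \mathbb E\sum_cP_{\tau,c}(U_\tau)\le5\eta+2\sum_j\|\hat P_j-P\|$.

**Proof** Fix $c$ and let $\pi$ be the total mass of $P_{\tau,c}$. If $\pi<1/L$, the contribution of $c$ is below $1/L$. Otherwise write $P_{\tau,c}=\pi\mu$, where $\mu=\mu_1\mu_2\mu_3$ is a product distribution. Let $\bar\mu_j$ be the product of the two factors other than $\mu_j$.

Since $P\ge\pi\mu$, we may regard each pool string as drawn from $\mu$ with probability $\pi$. The event that none is so drawn contributes at most $\pi(1-\pi)^L\le1/L$. Otherwise let $z$ be the first such string, and draw $w\sim\mu$ independently. Let $v^j$ be $z$ with piece $j$ taken from $w$. It too has law $\mu$. We exclude three kinds of event, weighting their probabilities by $\pi$.

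1. $\hat P_{j+1}(v^j)<P(v^j)/2$. Summed over $c$, this contributes at most $P(\hat P_{j+1}<P/2)\le2\|\hat P_{j+1}-P\|$ for each $j$, by Lemma 2.
2. $\bar\rho_j(v^j)>L\bar\mu_j(z)$. For fixed $w$ both $\bar\rho_j$ and $\bar\mu_j$ are distributions on the outside of $J_j$, so this contributes at most $1/L$ for each $j$.
3. $P(w)>L\,P_{\tau,c}(w)$. This contributes at most $1/L$.

Outside these events, $\rho_j(v^j)=\hat P_{j+1}(v^j)/\bar\rho_j(v^j)\ge\pi\mu_j(w)/(2L)$. Therefore

$$Q^\tau(w)\ge\frac{\pi^3\mu(w)}{(4L^2)^3}=\frac{\pi^2P_{\tau,c}(w)}{64L^6}\ge\frac{P(w)}{B},$$

and $w\notin U_\tau$. Apart from the first kind of event, each $c$ contributes at most $5/L$, for a total of at most $5\eta$. $\square$

The density $f=P/Q^\tau$ may be exponentially large on executions that do not respect $\tau$. This is why the loss has a threshold.

**Lemma 6** There is a function $f^*$ with $\mathcal L_f(f^*)\le\eta$ whose cylinder norm is at most a fixed polynomial in $N,|\Sigma|,m,1/\eta$.

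**Proof** In the decomposition of Lemma 3, replace every value $a_j(w)<\zeta:=\eta/(\kappa|\Sigma|^m)$ by zero. This removes total mass at most $\eta$. Next divide $a_j$ by $Q_{j+1}$, obtaining a function $b_j$ that still does not depend on piece $j$. The sum $f'$ of the terms $b_1b_2b_3$ satisfies $f'\le f$ and $\mathbb E_{Q^\tau}(f-f')\le\eta$.

The nonzero values of $b_j$ lie in $[\zeta,2|\Sigma|^m]$, which meets $d=O(\log(|\Sigma|^m/\zeta))$ dyadic ranges. Replace each term by

$$\sum_{e_1,e_2,e_3}\min(2^{e_1+e_2+e_3},B)\prod_{j}2^{-e_j}b_j\,\mathbf 1[2^{e_j}\le b_j<2^{e_j+1}].$$

This lies between $\min(b_1b_2b_3,B)$ and $b_1b_2b_3$. The sum $f^*$ of the new terms has cylinder norm at most $8B\kappa d^3$ and satisfies $\min(f',B)\le f^*\le f$. Its loss is at most $\mathbb E_{Q^\tau}(f-f')\le\eta$. $\square$

Combining the cuts now requires only a maximum.

**Theorem 1** Let $Y\subseteq[t]$ have at least three elements. Suppose that for each cut $\tau$ balanced for $Y$ and each $j\in\{1,2,3\}$ we are given a sequential model, rounded as in Section 2, with distribution $\hat P_{\tau,j}$. Using these models and samples from $P$, one can draw and store polynomially many strings and define a function $G\ge0$ such that

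$$\mathbb E\|G-P\|\le\sum_\tau\Big(27\eta+4\sum_j\|\hat P_{\tau,j}-P\|\Big).$$

The computation of $G(w)$ consults model $(\tau,j)$ only on prefixes of strings obtained from $w$ by overwriting piece $j$ of $\tau$, and possibly other pieces, each from a stored string. Construction and evaluation take time polynomial in $N,|\Sigma|,m,1/\eta$, counting each consultation as one step.

**Proof** For each $\tau$, construct $Q^\tau$ and apply Lemma 4 with $g_j=\hat P_{\tau,j}/Q^\tau$. Call the result $h^\tau$. Let $f^\tau=P/Q^\tau$, and note that $\mathbb E_{Q^\tau}|g_j-f^\tau|=\|\hat P_{\tau,j}-P\|$. Lemmas 4 and 6 give

$$\mathbb E\,\mathcal L_{f^\tau}(h^\tau)\le22\eta+2\sum_j\|\hat P_{\tau,j}-P\|.$$

Define $G=\max(0,\max_\tau Q^\tau h^\tau)$. Wherever $G>P$, the excess is charged to the loss of a maximizing cut. Wherever $G<P$ and $w\notin U_\tau$, the deficit is charged to the loss of $\tau$, because $f^\tau(w)\le B$. Thus

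$$\|G-P\|\le\sum_\tau\mathcal L_{f^\tau}(h^\tau)+P\Big(\bigcap_\tau U_\tau\Big).$$

By Lemma 2 the last term is at most $\sum_{\tau,c}P_{\tau,c}(U_\tau)$. Lemma 5 then gives the error bound.

The stored strings are the pools and anchors. Model $(\tau,j)$ is consulted through $g_j$, where piece $j$ comes from an anchor, and through $Q_{j-1}$, where piece $j$ comes from the pool. $\square$

## 5 Learning with conditional queries

Theorem 1 reduces questions about a new string to questions that involve less of it. Repeating the reduction eventually leaves questions that can all be asked in advance. Each repetition, however, may splice additional stored strings into a question. To keep the dependence on $N$ and $\epsilon$ polynomial, we sometimes use a cut to remove old splices.

**Theorem 2** There is an algorithm which, given $N$, $\Sigma$, $m$, $\epsilon\in(0,1)$ and conditional queries to a stack process with at most $N$ states, returns a sequential model $\hat p$ of length $m$ with

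$$\mathbb E\|\hat P-P_m\|\le\mathbb E\,e(\hat p)\le\epsilon.$$

It runs in time $(N|\Sigma|/\epsilon)^{O(1)}m^{O(\log m)}$. The model can be evaluated and sampled within the same bound, without further queries.

**Proof** *The recursion.* A *task* is a triple $(t,W,X)$ with $W,X\subseteq[t]$ and $1\in X$. It will be assigned an approximation to $P_t$. Informally, $W$ contains the positions that may still hold input symbols, and $X$ contains the positions where a splice may begin. The root tasks are $(t,[t],\{1\})$ for $t\le m$.

A task with $|W|\le2$ is a leaf. For any other task, put $Y=X$ if $|X|>54$, and $Y=W$ otherwise. For every cut $\tau$ balanced for $Y$, every piece $J_j$ and every $t'\le t$, create the child $(t',W',X')$ with

$$W'=(W\setminus J_j)\cap[t'],\qquad X'=\big((X\setminus J_j)\cup Z_\tau\cup\{t'\}\big)\cap[t'].$$

Here $Z_\tau$ contains the first positions of the at most five intervals of $\tau$.

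A step with $Y=W$ multiplies $|W|$ by at most $4/5$ and leaves $|X'|\le60$. A step with $Y=X$ leaves $|X'|\le\frac45\cdot60+6=54$. So $|X|\le60$ always, and steps of the second kind are never consecutive. The depth is at most $D=2\lceil\log_{5/4}m\rceil$. A task has at most $3m^5$ children, so there are $m^{O(\log m)}$ tasks. Set

$$1/\eta=\big\lceil 3m(64m^5)^D/\epsilon\big\rceil.$$

*The approximations.* For each prefix $v$, let $\tilde p(\cdot\mid v)$ be the empirical distribution of $m^2|\Sigma|/\eta^2$ conditional queries. The algorithm draws these when first needed and retains them. For the analysis we regard all of them as drawn in advance. A leaf uses the distribution on $\Sigma^t$ defined by $\tilde p$. Each empirical conditional has expected $L_1$ error at most $\eta/m$, so by (1) a leaf has expected error at most $\eta$.

We treat the other tasks from the bottom up. For each $(\tau,j)$, assemble the children with $t'=1,\dots,t$ into a sequential model. Then apply Theorem 1 with fresh randomness, generating the pools by new conditional queries. If every child has expected error at most $\delta\ge\eta$, then (1), (2) and Theorem 1 bound the expected error of the parent by

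$$m^4\big(27\eta+12m(2\delta+\eta)\big)\le64m^5\delta.$$

Each root therefore has expected error at most $(64m^5)^D\eta$. Assemble the roots into $\hat p$. By (2), $\mathbb E\,e(\hat p)\le\epsilon$.

*The running time.* Let the *library* consist of all stored strings, padded to length $m$, and the $|\Sigma|$ constant strings. Its size is $V=(N|\Sigma|/\epsilon)^{O(1)}m^{O(\log m)}$.

Consider evaluating a root on an input $w$. Whenever a task $(t,W,X)$ is called on a string, divide that string into runs beginning at the elements of $X$. We claim that each run is copied, in place, from one library string or from $w$, and that the runs copied from $w$ lie within $W$.

This holds at the root. By Theorem 1, a call to a child overwrites $J_j$ and possibly other pieces from the library. It then takes a prefix and appends one symbol, which can be copied from a constant string. The sets $W'$ and $X'$ account for exactly these operations, which proves the claim.

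Each task is consequently called on at most $(V+1)^{60}$ distinct strings. By storing intermediate values, we evaluate a root within the stated bound. Rounding at each assembly prevents the lengths of numbers from compounding across levels.

Drawing anchors during construction requires evaluating previously built tasks on arbitrary strings. The same count applies, with that string in the role of $w$ and the condition involving $W$ dropped. In this case the leaves make queries as needed. The whole construction thus meets the bound.

*Removing the queries.* When a root is evaluated, every string that reaches a leaf contains at most two symbols copied from the input. Each of these can instead be copied from a constant string. The string and all its prefixes therefore consist of at most 62 runs from the library. Before finishing, compute $\tilde p(\cdot\mid v)$ for every such string $v$. There are $(mV)^{O(1)}$ of them. The resulting table answers every leaf call for every future input. $\square$

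A probabilistic context-free grammar whose derivations terminate almost surely is a stack process of polynomial size: it performs a leftmost derivation and then emits end markers. Theorem 2 thus learns the distribution of its first $m$ symbols, however ambiguous the grammar is. For HAMs we obtain the following.

**Theorem 3** There is an algorithm which, given $n$, $\ell$, $\epsilon\in(0,1)$, a simulator and conditional queries to an expert of size at most $n$, returns a controller whose $\ell$-step trajectory distribution has expected total variation distance at most $\epsilon$ from the expert's. Learning, and each decision of the controller, take time

$$(n|\mathcal S||\mathcal A|/\epsilon)^{O(1)}\,\ell^{O(\log\ell)}.$$

The controller uses neither the expert nor the simulator.

**Proof** The expert and environment together form a stack process with $O(n|\mathcal S||\mathcal A|)$ states. Its state records the machine state, the environment state and any pending action. Its stack holds the unfinished call states. It emits $a_0s_1a_1s_2\cdots$ over the disjoint union of $\mathcal A$ and $\mathcal S$. The expert answers conditional queries for action symbols, and the simulator answers those for state symbols.

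Apply Theorem 2 with $m=2\ell$. The controller samples from $\hat p$ given its history, substituting a fixed action if the sampled symbol is not an action. This substitution does not increase the conditional error. At state symbols the real environment supplies the exact conditional. By (1), the resulting trajectory distribution is within $e(\hat p)$ of the expert's. $\square$

Running the algorithm with $\epsilon\gamma$ in place of $\epsilon$ gives distance at most $\epsilon$ with probability at least $1-\gamma$. On that event, for every reward function with values in $[0,1]$ and every discount factor $\beta<1$, the expected discounted returns over the $\ell$ steps differ by at most $\epsilon/(1-\beta)$.

## 6 Related work

*Learning from conditional queries* is the closest line of work. Kakade, Krishnamurthy, Mahajan and Zhang [13] learn hidden Markov models from exact conditional probabilities, and from conditional samples under an additional condition. Liu and Moitra [18] remove that condition and learn any low-rank distribution from conditional samples. Their time is polynomial in the rank, which is $2^k$ for the example in Section 2. Their bound remains better than ours for flat machines. To our knowledge, Theorem 2 is the first quasi-polynomial guarantee in this model for arbitrary pushdown processes.

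*Hierarchical imitation* methods often obtain high-level decisions from the teacher [16] or fit latent structure by local optimization [8, 9]. For stochastic grammars, guarantees are known when tree shapes are observed [6] or when the grammar satisfies anchoring conditions [5]. Hsu, Kakade and Liang [11] show that the parameters of general grammars are not identifiable from strings. We avoid this obstacle by learning the distribution without recovering the parameters.

*Exact learning of automata* begins with Angluin [2]. It has been extended to subclasses of pushdown machines, including simple deterministic grammars [12] and one-counter automata [19], using variants of equivalence queries. Angluin and Kharitonov [3] give cryptographic evidence that context-free languages cannot be predicted with membership queries under arbitrary distributions. This is compatible with our result, in which error is measured under the process's own distribution.

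Several of our tools are classical. Balanced decomposition of parse trees goes back to Lewis, Stearns and Hartmanis [17]. The cube inequality is due to Babai, Nisan and Szegedy [4]. Karchmer [14] turned it into a weak learner with membership queries and combined it with boosting. The update in Lemma 4 is a stochastic Frank–Wolfe step [10]. What we add is the staged reconstruction with linear error, the product distributions that make it applicable to a pushdown process, and the recursion that bounds the number of splices.

## 7 Conclusions and future work

We have shown that a hidden hierarchy can be exploited without being identified. Given conditional queries and a simulator, the cost of imitating a stochastic HAM is polynomial in the size of the hierarchy, rather than in the size of its unfolding, and quasi-polynomial in the horizon.

The exponents are large, and the algorithm is not proposed as a practical one. Its output is a controller that can be sampled and evaluated, not a small HAM that a designer could inspect. Recovering such a HAM is a separate problem that we do not address.

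We also do not know whether the dependence on the horizon can be made polynomial. Our analysis loses a factor polynomial in $m$ at each of $O(\log m)$ levels, because it adds errors over all cuts and all prefixes. An analysis that charged each cut only for the executions that use it would be a natural first step.

## References

[1] S. Abney, D. McAllester, and F. Pereira. Relating probabilistic grammars and automata. In *Proc. ACL*, 1999.

[2] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2), 1987.

[3] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2), 1995.

[4] L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences*, 45(2), 1992.

[5] A. Clark and N. Fijalkow. Consistent unsupervised estimators for anchored PCFGs. *Transactions of the ACL*, 8, 2020.

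[6] S. B. Cohen, K. Stratos, M. Collins, D. P. Foster, and L. Ungar. Spectral learning of latent-variable PCFGs. In *Proc. ACL*, 2012.

[7] K. Etessami and M. Yannakakis. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *Journal of the ACM*, 56(1), 2009.

[8] S. Fine, Y. Singer, and N. Tishby. The hierarchical hidden Markov model: Analysis and applications. *Machine Learning*, 32, 1998.

[9] R. Fox, S. Krishnan, I. Stoica, and K. Goldberg. Multi-level discovery of deep options. arXiv:1703.08294, 2017.

[10] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

[11] D. Hsu, S. M. Kakade, and P. Liang. Identifiability and unmixing of latent parse trees. In *Advances in Neural Information Processing Systems 25*, 2012.

[12] H. Ishizaka. Polynomial time learnability of simple deterministic languages. *Machine Learning*, 5, 1990.

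[13] S. M. Kakade, A. Krishnamurthy, G. Mahajan, and C. Zhang. Learning hidden Markov models using conditional samples. In *Proc. COLT*, 2023.

[14] A. Karchmer. Agnostic membership query learning with nontrivial savings: New results, techniques. arXiv:2311.06690, 2023.

[15] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. On the learnability of discrete distributions. In *Proc. STOC*, 1994.

[16] H. M. Le, N. Jiang, A. Agarwal, M. Dudík, Y. Yue, and H. Daumé III. Hierarchical imitation and reinforcement learning. In *Proc. ICML*, 2018.

[17] P. M. Lewis, R. E. Stearns, and J. Hartmanis. Memory bounds for recognition of context-free and context-sensitive languages. In *Proc. Symposium on Switching Circuit Theory and Logical Design*, 1965.

[18] A. Liu and A. Moitra. Model stealing for any low-rank language model. In *Proc. STOC*, 2025.

[19] P. Mathew, V. Penelle, and A. V. Sreejith. Learning deterministic one-counter automata in polynomial time. arXiv:2503.04525, 2025.

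[20] R. Parr and S. Russell. Reinforcement learning with hierarchies of machines. In *Advances in Neural Information Processing Systems 10*, 1998.
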